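# The Optimal Number of Measurements for Extended Restricted Isometry Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**—An $M\times N$ matrix has the extended restricted isometry property $\mathrm{RIP}_{q,r}$ if it maps the $K$-sparse vectors of $\ell_r$ into $\ell_q$ with nearly constant gain. The case $r=2$ underlies recovery guarantees for decoders with an $\ell_q$ fidelity constraint. For fixed $1\le q,r<\infty$ and a fixed isometry constant $\delta$, we determine the least $M$ up to constant factors. The result covers all $2\le K\le N$ and every pair $(q,r)$ for which such matrices exist at all orders. For $r=2<q$ the answer is $K^{q/2}\log(eN/K)$, so Gaussian matrices are suboptimal by an unbounded factor. For $1<q\le r<2$ and for $q=r>2$ it is $K^q\log N/\log K$ once $N\ge K^{\max(2,q)}$. For $r=2<q$ we also find the dependence on $\delta$ in the range $K^{1-q/2}\le\delta\le1/2$, $N\ge K/\delta^2$. It is $\delta^{-1}$ if $q$ is an even integer and $\delta^{-1}\log^{q/2-1}(1/\delta)$ otherwise.

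**Index Terms**—Compressed sensing, dequantization, lower bounds, non-Gaussian noise, restricted isometry property.

## I. INTRODUCTION

Compressed sensing recovers a $K$-sparse signal $x\in\mathbb R^N$ from measurements $y=\Phi x+\mathbf n$, where $\Phi\in\mathbb R^{M\times N}$. When the noise $\mathbf n$ is measured in $\ell_2$, stable recovery follows from the restricted isometry property (RIP) [1]. The cost of this property is known: order $K\log(eN/K)$ rows are necessary, and Gaussian matrices need no more.

Bounded noise, such as quantization error, is better described by an $\ell_q$ norm with $q>2$. Jacques, Hammond and Fadili [2] introduced decoders with such a constraint. Abou Saleh, Alajaji and Chan [3] added partial support information and nonconvex penalties, obtaining the program

$$\min_{\hat x}\|\hat x\|_{p,w}\quad\text{subject to}\quad\|\Phi\hat x-y\|_q\le e,\tag{1}$$

where $\|\cdot\|_{p,w}$ is a weighted $\ell_p$ quasi-norm, $0<p\le1$. The guarantees in both papers assume $\mathrm{RIP}_{q,2}$, one member of the family $\mathrm{RIP}_{q,r}$ defined in [2]. We ask how many measurements these properties require.

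Order $K\log(eN/K)$ is known to suffice for $q\le r=2$, for $q=r=1$ [4], and for $q=1<r<2$ [5]. For $r=2<q$, the authors of [2] show that order $(K\log(eN/K))^{q/2}$ Gaussian rows suffice, while order $K^{q/2}$ is needed even for $N=K$ [6]. In [7], this cost is contrasted with the smaller cost of absolute error bounds for random matrices. For $q=r\notin\{1,2\}$, the authors of [8] construct matrices with $O(K^q\log^{\max(1,q-1)}N)$ rows. They also prove a lower bound of order $K^q$ when $N$ exceeds a power of $K$. The regime where $K$ is proportional to $N$ is studied in [9], and the dependence on the distortion for Gaussian matrices with $N=K$ in [10].

We close the gaps between these bounds for all $K$ and $N$, and settle the remaining pairs $1<q<r<2$. For $\mathrm{RIP}_{q,2}$ we also show that the cost of a small isometry constant depends on whether $q$ is an even integer. Even exponents are known to be exceptional for isometries of $L_q$ [11] and for subspace sketches [12].

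Several of our tools have precedents. Grouping columns by their large entries is used in [13], and testing on random sparse vectors in [8]. Separating the first coordinate met by a row from the later ones comes from [4]. Embeddings built from stable variables go back to [14], [15].

## II. THE OPTIMAL NUMBER OF MEASUREMENTS

**Definition 1:** A real matrix $\Phi$ satisfies $\mathrm{RIP}_{q,r}$ of order $K$ with constant $\delta\in(0,1)$ if, for some $\mu>0$ and all $K$-sparse $x$,

$$\mu(1-\delta)^{1/2}\|x\|_r\le\|\Phi x\|_q\le\mu(1+\delta)^{1/2}\|x\|_r .$$

Let $M^*$ be the least number of rows of such a matrix with $N$ columns.

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors, and put

$$L=\log(eN/K),\qquad s=\min\{K,N/K\},\qquad\Lambda=L/\log(es)\ge1 .$$

**Theorem 1:** Fix $1\le q,r<\infty$ and $\delta\in(0,1)$. The following hold for all $2\le K\le N$, with constants depending only on $q,r,\delta$.

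(a) If $r=2$, then $M^*\asymp K^{\max(1,q/2)}L$.

(b) If $1<q\le r<2$, or if $q=r>2$, then $M^*\asymp\min\{N,\;Ks^{q-1}\Lambda\}$.

(c) If $q=1\le r<2$, then $M^*\asymp KL$.

For every other pair $(q,r)$, the spaces $\ell_r^K$ do not embed in $L_q$ with bounded distortion [16], so no such matrix exists for large $K$. Part (c) and the case $q\le2$ of (a) are known, and are included to complete the classification.

**Theorem 2:** Fix $q>2$ and let $r=2$. If $K^{1-q/2}\le\delta\le1/2$ and $N\ge K/\delta^2$, then

$$M^*\asymp\frac{K^{q/2}\log(N/K)}{\delta}\times\begin{cases}1,&q\text{ an even integer},\\ \log^{q/2-1}(1/\delta),&\text{otherwise},\end{cases}\tag{2}$$

with constants depending only on $q$.

Theorem 1 also applies to any decoder whose relative error is controlled by the relative $\ell_q$ noise level.

**Corollary 1:** Fix $q>2$ and $C_0>2$, and let $4\le K\le N$. Consider a matrix $\Phi\ne0$ and an arbitrary decoder $\hat x(y,e)$ such that

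$$\|\hat x-x\|_2\,\|\Phi x\|_q\le C_0\,e\,\|x\|_2\tag{3}$$

whenever $x$ is $K$-sparse and $\|y-\Phi x\|_q\le e$. The least $M$ for which such a pair exists has order $K^{q/2}L$.

The proofs are in the Appendix. The new upper bounds come from three random constructions.

1) For $r=2<q$, the entries are independent and bounded. They follow a Gauss–Hermite quadrature law if $q$ is even, and a Gaussian law truncated at $C\sqrt{\log(2/\delta)}$ otherwise.
2) For $q=r>1$, we take a $0/1$ matrix of density of order $1/K$, discard atypical rows and columns, and normalize the columns.
3) For $q<r<2$, we take $r$-stable entries truncated at order $K^{1/r}$ and discard atypical columns.

**Remark 1:** For fixed decoder and support parameters, the hypothesis of [3, Theorem 1] holds when the $\mathrm{RIP}_{q,2}$ constant of a suitable order $O(K)$ is small enough. Construction 1 therefore meets that hypothesis with $O(K^{q/2}L)$ rows.

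**Remark 2:** We do not determine the dependence on $\delta$ outside the range of Theorem 2. Some restriction is necessary. For even $q$, the space $\ell_2^N$ embeds isometrically in a finite-dimensional $\ell_q$, so $M^*$ stays bounded as $\delta\to0$ with $N$ fixed.

## III. COMPARISON WITH EARLIER BOUNDS

The table gives orders of magnitude for fixed $\delta$, when $N$ exceeds a sufficiently large power of $K$.

| Case | Earlier lower bound | Earlier upper bound | Optimal order |
|---|---|---|---|
| $r=2<q$ | $K^{q/2}+KL$ | $(KL)^{q/2}$ | $K^{q/2}L$ |
| $q=r>2$ | $K^q+KL$ | $K^q\log^{q-1}N$ | $K^q\log N/\log K$ |
| $1<q=r<2$ | $K^q+KL$ | $K^q\log N$ | $K^q\log N/\log K$ |

For $r=2<q$, a better analysis of Gaussian matrices could not close the gap. The $K$ largest entries of one Gaussian row typically have $\ell_2$ norm of order $\sqrt{KL}$, while a column has $\ell_q$ norm of order $M^{1/q}$. This forces $M\gtrsim(KL)^{q/2}$.

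For $q=4$, the value used in most experiments of [3], Construction 1 has entries $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$. This is the ternary matrix of Achlioptas [17]. It attains the optimal order $K^2L$, whereas a Gaussian matrix needs $K^2L^2$.

For $1<q<2$, the order of $M^*$ is the same for all $r\in[q,2)$. When $N\le K^2$ it equals $K^{2-q}N^{q-1}$, with no logarithm. It drops to $KL$ at $r=2$.

## APPENDIX

Constants $c,C>0$ may change between occurrences. They depend on $q,r$ and, for Theorem 1 only, on $\delta$. The symbols $\varepsilon,\varepsilon_l,\varepsilon'_l$ denote independent uniform signs, and $e_j$ is a coordinate vector.

### A. Preliminaries

For the upper bounds, take a $(\delta/10)$-net of the $\ell_r$ unit sphere of each $K$-dimensional coordinate subspace. Together the nets have at most $(30eN/(K\delta))^K$ points. By the usual approximation argument, it suffices to prove $\|\Phi x\|_q=\mu(1\pm\delta/10)$ at these points.

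For the lower bounds, scale $\Phi$ so that, with $D=\sqrt{(1+\delta)/(1-\delta)}$,

$$\|x\|_r\le\|\Phi x\|_q\le D\|x\|_r\quad\text{for all $K$-sparse }x.\tag{4}$$

Clearly $M\ge K$. For $k=\lfloor K/2\rfloor$, there are at least $(N/4k)^{k/2}$ sets of size $k$ with pairwise intersections smaller than $k/2$ [18, Lemma 10.12]. The images of their indicator vectors are $k^{1/r}$-separated and lie in a ball of radius $Dk^{1/r}$. By volume there are at most $(1+2D)^M$ of them. Hence

$$M\gtrsim KL.\tag{5}$$

This proves the lower bounds in (c), in (a) for $q\le2$, and in every case when $K$ is bounded. In the remaining lower bounds we assume that $K$ exceeds a large constant.

We use the test vectors $x_u=\sum_{l\le u}\varepsilon_le_{j_l}$ for $u\le K$, where the $j_l$ are independent and uniform on $\{1,\dots,N\}$.

### B. Upper bounds for $r=2$

Let $q>2$ and let $G$ be standard Gaussian. The entries of $\Phi$ are independent copies of a symmetric variable $\xi$ with $|\xi|\le T$. For a unit $K$-sparse vector $x$, put $X=\sum_jx_j\xi_j$.

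If $q$ is even, let $\xi$ have the Gauss–Hermite law with $q/2+1$ nodes. Its first $q$ moments are those of $G$, so $E|X|^q=E|G|^q$, and $T\lesssim1$.

Otherwise let $\xi=G\mathbf 1_{\{|G|\le T\}}$ with $T^2=C\log(2/\delta)$. The Khintchine and Minkowski inequalities give

$$\Big\|\sum_jx_j(G_j-\xi_j)\Big\|_{L_q}\lesssim\|G-\xi\|_{L_q}.$$

Thus $\|X\|_{L_q}=(1\pm\delta/30)\|G\|_{L_q}$ for large $C$.

In both cases $X$ is sub-Gaussian with a constant depending only on $q$. Also $|X|\le T\sqrt K$, so $|X|^q\le BX^2$ with $B=(T^2K)^{q/2-1}$. For integers $j\ge2$,

$$E|X|^{qj}\le B^{j-2}E|X|^{2q+2(j-2)}\le C^jj!\,B^{j-2}.$$

By Bernstein's inequality, $M^{-1}\|\Phi x\|_q^q$ deviates from its mean by more than $c\delta$ with probability at most $2\exp(-c'M\min\{\delta^2,\delta/B\})$. A union bound over the nets gives

$$M^*\lesssim K\log\!\Big(\frac{eN}{K\delta}\Big)\big(\delta^{-2}+\delta^{-1}B\big).$$

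This proves the upper bound in (a). It also proves the one in (2), where $\delta^{-1}\le K^{q/2-1}$ and $\delta^{-2}\le N/K$. For $q\le2$, use Gaussian entries. Then $|X|^q$ is subexponential and the argument applies with $B=1$.

### C. Lower bounds for $r=2<q$

Put $\sigma_i^2=N^{-1}\sum_j\Phi_{ij}^2$ and $\kappa_i=N^{-1}\sum_j|\Phi_{ij}|^q$, and call $\sigma_i^q$ the *weight* of row $i$. By (4), $\sum_i\kappa_i\le D^q$. The inequalities of Jensen and Rosenthal give

$$K^{q/2}\le E\|\Phi x_K\|_q^q\lesssim K^{q/2}\sum_i\sigma_i^q+K .$$

So the total weight is $\gtrsim1$.

Call a row *regular* if $\sigma_i^q\ge c/M$ and $\kappa_i\le C\sigma_i^q$. For small $c$ and large $C$, the regular rows still have total weight $\gtrsim1$. By the Paley–Zygmund inequality, a fraction at least $\rho_0\gtrsim1$ of the entries in each regular row have magnitude at least $\sigma_i/2$.

**Lemma 1:** Let $\mathcal R$ be a set of regular rows of total weight $\gtrsim1$. Suppose each row $i\in\mathcal R$ has at least $\rho N$ entries of magnitude at least $T\sigma_i$. For every integer $m\ge1$ there is a set $J$ of at least $N(\rho/4e)^{m+1}$ columns such that the average $g$ of any nonempty subset of them satisfies

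$$\|g\|_q^q\gtrsim T^q\min\{\rho,m/M\}.$$

*Proof:* Call the specified entries large. Choose $\lceil m/\rho\rceil$ rows of $\mathcal R$, or all of them if there are fewer. Their weight is $W\gtrsim\min\{1,m/(\rho M)\}$.

On average, a column is large in chosen rows of total weight at least $\rho W$. So for at least $\rho N/2$ columns this weight is at least $\rho W/2$. For each such column, record the positions and signs of $m$ of these large entries, or of all of them if there are fewer. Since regular rows have weight at least $c/M$, the recorded rows have weight $\gtrsim\min\{\rho,m/M\}$ in either case.

There are at most $(4e/\rho)^m$ possible records. Let $J$ consist of the columns with the most common one. Averaging them causes no cancellation in the recorded rows. ∎

*Proof of the lower bound in (a):* The $K$ largest entries of row $i$ have $\ell_2$ norm at least $\sqrt K\sigma_i$, and at most $D$ by (4). Applying this to a regular row gives $M\gtrsim K^{q/2}$, which suffices when $N/K$ is bounded.

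Otherwise apply Lemma 1 with $T=1/2$, $\rho=\rho_0$ and $m=\lfloor c\log(N/K)\rfloor\ge1$, so that $|J|\ge K$. By (4), an average of $K$ columns has norm at most $DK^{-1/2}$. Hence $\min\{\rho_0,m/M\}\lesssim K^{-q/2}$. Since $K$ is large, $M\gtrsim K^{q/2}m$. ∎

For the rest of this subsection assume the hypotheses of Theorem 2. By (a), we may also assume that $\delta$ is below a small constant. Then $K$ is large and $D=1+O(\delta)$.

We need an estimate for repeated indices. Let $x=\sum_l\gamma_le_{j_l}$ have at most $K$ terms, where $\sum_l\gamma_l^2=1$ and the $j_l$ are independent and uniform on a set $J$ with $|J|\ge K/\delta$. Let $\nu_l$ count the other indices equal to $j_l$. Then

$$\big|\|x\|_2^2-1\big|\le Y:=\sum_l\gamma_l^2\nu_l .$$

Each $\nu_l$ is binomial with mean at most $\delta$. Jensen's inequality gives $EY+EY^{q/2}\lesssim\delta$, and therefore

$$E\|\Phi x\|_q^q=1+O(\delta).\tag{6}$$

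**Lemma 2:** If $|J|\ge K/\delta$, the average $g$ of the columns in $J$ satisfies $\|g\|_q^q\lesssim\delta K^{-q/2}$.

*Proof:* Let $k=\lceil q\rceil-1$. Choose $\gamma_1,\dots,\gamma_b$, depending only on $q$, such that

$$\sum_l\gamma_l\ne0,\qquad\sum_l\gamma_l^2=1,\qquad\sum_l\gamma_l^j=0\quad\text{for odd }3\le j\le k.$$

To construct them, note that the list consisting of $2^j$ ones and one $-2$ has nonzero sum and zero $j$th power sum. Power sums multiply under tensor products, so it suffices to tensor these lists and normalize. If there is no such $j$, take $b=\gamma_1=1$.

Let $n=\lfloor K/b\rfloor$, and let $z_1,\dots,z_n$ be independent copies of $z=\sum_l\gamma_le_{j_l}$, with indices uniform on $J$. By (6),

$$E\Big\|\Phi\sum_lz_l\Big\|_q^q-E\Big\|\Phi\sum_l\varepsilon_lz_l\Big\|_q^q\lesssim\delta n^{q/2}.\tag{7}$$

Fix a row $i$ and write $(\Phi z)_i=a+U$, where $a=g_i\sum_l\gamma_l$ and $EU=0$. The odd cumulants of $U$ up to order $k$ vanish, and hence so do its odd moments up to that order. Thus $a+U$ has the same first $k$ moments as $a+\varepsilon U$. Likewise, $\varepsilon(a+U)$ has the same first $k$ moments as $\varepsilon'a+\varepsilon U$.

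The $k$th derivative of $|t|^q$ is Hölder of order $q-k$. Its Taylor remainder for an increment $v$ is therefore $O(|v|^q)$, uniformly in the base point. Following Lindeberg, replace the summands one at a time by the variables with matching moments. The contribution of row $i$ to (7) becomes

$$h(na)-Eh\Big(a\sum_l\varepsilon'_l\Big)+O\Big(\frac n{|J|}\sum_{j\in J}|\Phi_{ij}|^q\Big),$$

where

$$h(t)=E\Big|t+\sum_l\varepsilon_lU_l\Big|^q-E\Big|\sum_l\varepsilon_lU_l\Big|^q .$$

The function $h$ is even and convex, with $h(0)=0$. Hence $Eh(a\sum_l\varepsilon'_l)\le n^{-1/2}h(na)$. Also $h(t)\ge|t|^q$, because $|v+t|^q+|v-t|^q\ge2|v|^q+2|t|^q$ for $q\ge2$.

Summing over the rows gives $n^q\|g\|_q^q\lesssim\delta n^{q/2}+n$. The lemma follows from $n\asymp K$ and $K^{1-q/2}\le\delta$. ∎

**Lemma 3:** Suppose $q$ is not an even integer, and let $T^2=c_1\log(1/\delta)$ with $c_1>0$ sufficiently small. For small $\delta$, the hypothesis of Lemma 1 holds with $\rho=e^{-5T^2}$.

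*Proof:* Let $k=\lceil q/2\rceil$ and $n=\lfloor K/2k\rfloor$. For $\omega\in\{0,1\}^{2k}$, let $x^\omega$ be a sum of $2k$ independent vectors. The $l$th is distributed as the test vector $x_1$ if $\omega_l=0$, and as $x_n/\sqrt n$ otherwise. Apply (6) to $x^\omega/\sqrt{2k}$. The leading terms cancel in the alternating sum, so

$$\sum_\omega(-1)^{|\omega|}E\|\Phi x^\omega\|_q^q=O(\delta).\tag{8}$$

For a nonzero row $i$, let $P_i$ and $Q_i$ be the laws of $(\Phi x_1)_i/\sigma_i$ and $(\Phi x_n)_i/(\sigma_i\sqrt n)$. Their characteristic functions $\alpha_i,\beta_i$ are real. The row contributes

$$\sigma_i^q\int|v|^q\,d(P_i-Q_i)^{*2k}(v)$$

to (8). The signed measure here annihilates polynomials of degree less than $2k$.

Let $\mathcal P$ be the Taylor polynomial of the cosine of degree $2\lfloor q/2\rfloor$. Since $q$ is not even, a change of variables gives the classical formula [19]

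$$|v|^q=c_q\int_0^\infty\big(\cos(tv)-\mathcal P(tv)\big)t^{-q-1}dt .$$

The integral converges absolutely and its integrand has constant sign, so $c_q$ is finite and nonzero. Therefore (8) yields

$$\sum_i\sigma_i^q\Delta_i\lesssim\delta,\qquad\Delta_i=\int_0^\infty(\alpha_i-\beta_i)^{2k}t^{-q-1}dt\ge0 .$$

Let $\mathcal R$ be the set of regular rows with $\Delta_i\le C\delta$. For large $C$ its weight is $\gtrsim1$.

Fix $i\in\mathcal R$ and let $f(v)=\exp(-(v-4T)^2/2)$. Fourier inversion and Hölder's inequality give

$$\Big|\int f\,d(P_i-Q_i)\Big|\lesssim\int_0^\infty|\alpha_i-\beta_i|e^{-t^2/2}dt\lesssim\delta^{1/2k}.$$

The law $P_i$ has variance one and a bounded $q$th moment, and the first three derivatives of $f$ are bounded uniformly in $T$. Lindeberg's argument gives

$$\Big|\int f\,dQ_i-Ef(G)\Big|\lesssim n^{1-\min(q,3)/2}\lesssim\delta^c .$$

Finally, $Ef(G)=e^{-4T^2}/\sqrt2$, while $f\le1$ everywhere and $f\le e^{-9T^2/2}$ on $[-T,T]$. Hence

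$$P_i(|v|>T)\ge e^{-4T^2}/\sqrt2-e^{-9T^2/2}-C\delta^c\ge e^{-5T^2}$$

when $c_1$, and then $\delta$, are small enough. ∎

*Proof of the lower bound in Theorem 2:* For even $q$ take $T=1/2$ and $\rho=\rho_0$. Otherwise take $T$ and $\rho$ from Lemma 3. In both cases $\rho\ge\delta$ and $\log(4e/\rho)\lesssim T^2$.

Put $m=\lfloor c\log(N/K)/T^2\rfloor$. Since $\log(N/K)\ge2\log(1/\delta)$, we have $m\ge1$ when $c_1$ and $\delta$ are small. For small $c$, the set in Lemma 1 has $|J|\ge\sqrt{NK}\ge K/\delta$. Lemmas 1 and 2 give

$$T^q\min\{\rho,m/M\}\lesssim\delta K^{-q/2}.$$

As $K$ is large, the minimum cannot be $\rho$. Thus $M\gtrsim\delta^{-1}K^{q/2}T^{q-2}\log(N/K)$, as required. ∎

### D. Lower bound in (b)

Here $q\le r$, and $E\|x_u\|_r^q\asymp u^{q/r}$. For the upper estimate, use Jensen's inequality and the binomial distribution of the multiplicities. For the lower one, the number of indices drawn exactly once is at most $u$ and has mean at least $u/e$. Therefore

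$$E\|\Phi x_u\|_q^q\asymp u^{q/r}\qquad(1\le u\le K).\tag{9}$$

Let $a_i(t)$ be the $t$th largest magnitude in row $i$, and put $B(t)=\sum_ia_i(t)^q$.

*Step 1: for some integer $R\lesssim N/K$,*

$$H:=\sum_{t\le R}B(t)\gtrsim NK^{q/r-1}.\tag{10}$$

Suppose first that $q=r>2$, and let $\phi_i$ be row $i$. By (9) and Jensen's inequality, $\sum_i(K\|\phi_i\|_2^2/N)^{q/2}\lesssim K$. Hence

$$\sum_{t>R}B(t)\le R^{1-q/2}\sum_i\|\phi_i\|_2^q\lesssim N\Big(\frac N{KR}\Big)^{q/2-1}.$$

Since $\sum_tB(t)\ge N$, the choice $R=\lceil CN/K\rceil$ proves (10).

Now suppose $r<2$. Let $u=\lceil\theta K\rceil$ for a small constant $\theta$, and put

$$R=\lceil N/u\rceil,\qquad v_i=N^{-1}\sum_{t>R}a_i(t)^2,\qquad Y_i=\sum_{l\le u}\min\{\Phi_{ij_l}^2,a_i(R)^2\}.$$

Then $EY_i\ge\max\{uv_i,a_i(R)^2\}$ and $\operatorname{Var}Y_i\le a_i(R)^2EY_i\le(EY_i)^2$. The Khintchine and Paley–Zygmund inequalities give

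$$E|(\Phi x_u)_i|^q\gtrsim EY_i^{q/2}\gtrsim(uv_i)^{q/2}.$$

So $\sum_i(uv_i)^{q/2}\lesssim u^{q/r}$. Split each row into its $R$ largest entries and the rest. Since $q<2$,

$$K^{q/r}\lesssim E\|\Phi x_K\|_q^q\lesssim\frac KNH+\sum_i(Kv_i)^{q/2}\lesssim\frac KNH+K^{q/r}(u/K)^{q/r-q/2}.$$

For small $\theta$ the last term is absorbed on the left, which proves (10).

*Step 2: for all $t$,*

$$B(t)\lesssim MK^{q/r-1}\min\{t,K\}^{1-q}.\tag{11}$$

By monotonicity we may assume $t\le K$. Let $z_i$ be the sign vector of the $t$ largest entries of row $i$. If $q=r$, applying (4) to $z_i$ gives $ta_i(t)\le Dt^{1/q}$, which proves (11).

If $r<2$, let $I$ consist of the $\lfloor K/t\rfloor$ rows with the largest $a_i(t)$. The vector $x=\sum_{i\in I}\varepsilon_iz_i$ is $K$-sparse and satisfies $E\|x\|_r^r\le K$. Jensen's inequality gives $E|(\Phi x)_i|^q\ge t^qa_i(t)^q$ for $i\in I$. Thus $(|I|/M)t^qB(t)\lesssim K^{q/r}$, which again proves (11).

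Combining (10) and (11), and using $q\ne2$ and $s\le N/K$, we obtain

$$N\lesssim M\sum_{t\le R}\min\{t,K\}^{1-q}\lesssim M\big(1+(N/K)s^{1-q}\big).$$

So $M\gtrsim\min\{N,Ks^{q-1}\}$. This is the desired bound when $N<K^{5q}$, since then $\Lambda\le5q$.

*Step 3: the case $N\ge K^{5q}$.*

Put $m=\lfloor\log N/(4q\log K)\rfloor\asymp\Lambda$. By (5), $m\le M$. We may assume $M\le K^qm$, since otherwise there is nothing to prove.

The sum in (10) involves $O(MN/K)$ entries. Hence, for $\tau=cK^{q/r}/M$ with small $c$,

$$\sum_{i,j}|\Phi_{ij}|^q\mathbf 1_{\{|\Phi_{ij}|^q\ge\tau\}}\gtrsim NK^{q/r-1}.$$

No column contributes more than $D^q$. So at least $cN/K$ columns each contribute $\gtrsim K^{q/r-1}$. For such a column $j$, its $m$ largest entries form a vector $v_j$ with

$$\|v_j\|_q^q\gtrsim\min\{m\tau,K^{q/r-1}\}.$$

Classify these columns by the positions of those entries, and by the point nearest to $v_j/\|v_j\|_q$ in a $(1/2)$-net of the unit sphere of $\ell_q^m$. The number of classes is at most

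$$\binom Mm5^m\le(5eK^q)^m\le\sqrt N .$$

Some class therefore contains $K$ columns. For these, $\|\sum_jv_j\|_q\ge\frac12\sum_j\|v_j\|_q$. Applying (4) to their indicator vector gives

$$K^q\min\{m\tau,K^{q/r-1}\}\lesssim K^{q/r}.$$

Since $q>1$ and $K$ is large, the minimum must be $m\tau$. Hence $M\gtrsim K^qm$. ∎

### E. Upper bound for $q=r$

For $q=r=1$, the bound $M^*\lesssim KL$ is proved in [4]. Let $q>1$. The identity matrix gives $M^*\le N$, so it remains to show $M^*\lesssim Ks^{q-1}\Lambda$.

Take an $M\times2N$ matrix of independent Bernoulli variables with mean $\theta/K$, where $\theta$ is a small constant. Put $d=M\theta/K$, and choose $M$ so that $d\ge C(\theta)s^{q-1}\Lambda$. Define

$$w_k=\min\{k^2,s\}^{q-1},\qquad W(t)=\sum_{k=2}^tw_k .$$

Let $t_i(S)$ count the ones of row $i$ in a set $S$ of columns. We claim that, with probability at least $0.9$,

$$\sum_iW(t_i(S))\le2C_1\theta d|S|\quad\text{whenever }|S|\le K,\tag{12}$$

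where $C_1$ depends only on $q$.

Fix $S$ with $|S|=u\ge1$, and let $\lambda=cs^{1-q}\log(esK/u)$. For $1\le v\le s$ we have $(v/s)^{q-1}\log(es)\lesssim\log(ev)$. So for small $c$,

$$\lambda w_k\le\tfrac12\log(kK/u)\qquad(k\ge2).$$

Put $\nu=\theta u/K$. Since $P(t_i(S)=t)\le\nu^t/t!$ and $W(t)\le t^{2q-1}$,

$$Ee^{\lambda W(t_i(S))}-1\le\lambda\sum_{t\ge2}\frac{\nu^t\,t^{2q-1}}{\sqrt{t!}}\Big(\frac Ku\Big)^{(t-1)/2}\le C_1\lambda\nu\theta .$$

Thus (12) fails for this $S$ with probability at most $\exp(-C_1\lambda\theta du)$. Because $\Lambda\log(esK/u)\ge\log(eN/u)$, a union bound over the at most $(2eN/u)^u$ sets of each size proves the claim.

If $s<K$, replace by zero every row with more than $s+1$ ones. This preserves (12). By Markov's inequality, any given one is erased with conditional probability at most $2\theta$. The remaining number $d_j$ of ones in column $j$ is binomial, with mean at least $(1-2\theta)d$. Since $d$ exceeds a large constant, with probability at least $0.9$ there are $N$ columns with $d_j\ge d/2$. Keep $N$ such columns and multiply column $j$ by $d_j^{-1/q}$ to obtain $\Phi$.

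Let $x$ be $K$-sparse with $\|x\|_q=1$, and put $v_j=d_j^{-1/q}x_j$. Order the support by decreasing $|v_j|$. Let $v_{i,1},v_{i,2},\dots$ be the values met by row $i$ in this order. There are at most $s+1$ of them, so Hölder's inequality gives

$$\Big(\sum_{k\ge2}|v_{i,k}|\Big)^q\le2^{q-1}\sum_{k\ge2}w_k|v_{i,k}|^q .$$

Apply (12) to each initial segment of the ordered support and sum by parts. This gives

$$\sum_i\sum_{k\ge2}w_k|v_{i,k}|^q\le2C_1\theta d\|v\|_q^q\le4C_1\theta .$$

Since $\sum_{i,k}|v_{i,k}|^q=1$ and $w_k\ge1$, we also have $\sum_i|v_{i,1}|^q=1-O(\theta)$. Hence $\|\Phi x\|_q=1+O(\theta^{1/q})$, which suffices for small $\theta$. ∎

### F. Upper bound for $1\le q<r<2$

Put $M_0=KL$ if $q=1$, and $M_0=Ks^{q-1}\Lambda$ otherwise. In both cases $KL\lesssim M_0\le N$. We take $M$ to be a large multiple of $M_0$. Write $r'=r/(r-1)>2$.

Let $\eta$ have characteristic function $e^{-|t|^r}$, so that $P(|\eta|>t)\lesssim t^{-r}$. Take an $M\times2N$ matrix of independent copies of

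$$\xi=\eta\mathbf 1_{\{|\eta|\le b\}},\qquad b=(AK)^{1/r}.$$

For a $K$-sparse $x$ with $\|x\|_r=1$, let $X_i=\sum_j\xi_{ij}x_j$. Without truncation this sum would have the law of $\eta$. Moreover,

$$E\Big|\sum_j(\eta_{ij}-\xi_{ij})x_j\Big|^q\lesssim K^{1-q/r}b^{q-r}=A^{q/r-1}.$$

Fix $A$ so that $\|X_i\|_{L_q}=(1\pm\delta/30)\|\eta\|_{L_q}$.

Conditional Jensen's inequality gives $\|X_i\|_{L_{q_1}}\le\|\eta\|_{L_{q_1}}$ for $q<q_1<r$. So capping $|X_i|$ at a large constant $\tau$ changes its $q$th moment arbitrarily little, uniformly in $x$. For $M\ge C(\tau)KL$, Hoeffding's inequality controls the averages $M^{-1}\sum_i\min\{|X_i|,\tau\}^q$ at all net points, with probability at least $0.9$. It remains to find $N$ columns on which

$$M^{-1}\sum_i(|X_i|^q-\tau^q)_+\tag{13}$$

is uniformly small.

Call a column *good* if its $k$th largest magnitude is at most $C_2(M/k)^{1/r}$ for every $k$. A column fails to be good with probability at most $\sum_{k\ge1}(C/C_2^r)^k$. For large $C_2$, with probability at least $0.9$ there are $N$ good columns. We keep $N$ of them.

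Let $S_n$ be the supremum, over unit $K$-sparse $x$ supported on good columns, of the sum of the $n$ largest $|X_i|$. Put $n_0=K\Lambda/s$, so $1\le n_0\le KL$. We claim that, with probability at least $0.9$, for all $n\le M$,

$$S_n/n\lesssim(M/n)^{1/r}\log(eM/n)+B_n,\tag{14}$$

where

$$B_n=\begin{cases}s(n_0/n)^{1/r},&n<n_0,\\ s(n_0/n)\log(en/n_0),&n_0\le n<KL,\\ 0,&n\ge KL.\end{cases}$$

Fix $z\in\{0,\pm1\}^M$ with $n$ nonzero entries. Let $V_j=\sum_iz_i\xi_{ij}$ if column $j$ is good, and $V_j=0$ otherwise. These are independent copies of a variable $V$. Since $E\xi^2\lesssim b^2/K$, Bennett's inequality gives

$$EV^2\lesssim b^2n/K,\qquad P(|V|>tb)\le2\Big(\frac{Cn}{Kt}\Big)^t.\tag{15}$$

Now condition on the magnitudes in a good column, so that its signs are independent and uniform. Its $k$ largest magnitudes sum to $O(M^{1/r}k^{1/r'})$. The others have $\ell_2$ norm $O(M^{1/r}k^{1/2-1/r})$. Hoeffding's inequality gives $P(|V|>CM^{1/r}k^{1/r'})\le2e^{-k}$. As in [15], it follows that

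$$Ee^{2\lambda|V|^{r'}}\lesssim1,\qquad\lambda=cM^{-r'/r}.\tag{16}$$

For a threshold $h=h_n\ge0$, put $Z_j=|V_j|^{r'}\mathbf 1_{\{|V_j|>hb\}}$. Hölder's inequality gives

$$\sum_jV_jx_j\le hbK^{1/r'}+\Big(\sum_jZ_j\Big)^{1/r'}.$$

Apply Chernoff's bound to $\sum_jZ_j$, and take a union bound over $n$ and the at most $(2eM/n)^n$ vectors $z$. With probability at least $0.9$, for all $n$,

$$S_n\lesssim Kh+M^{1/r}\big(n\log(eM/n)\big)^{1/r'}+\Big(\frac N\lambda E(e^{\lambda Z_1}-1)\Big)^{1/r'}.\tag{17}$$

If $P(|V|>hb)\le(n/N)^2$, then (16) and the Cauchy–Schwarz inequality absorb the last term into the middle one. We now treat the three ranges in (14).

*The range $n\ge KL$.* By (15), $h=Cn/K$ satisfies this probability condition. The term $Kh=Cn$ is also absorbed into the middle term.

*The range $n_0\le n<KL$.* Take $h=C(1+L/\log(eKL/n))$. For large $C$, (15) gives

$$P(|V|>hb)\le2\exp\big(-\tfrac h2\log(eKL/n)\big)\le(n/N)^2 .$$

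Also $\log(es)\le\log(eKL/n_0)\le\log(eKL/n)\log(en/n_0)$. Hence $h\lesssim\Lambda\log(en/n_0)$, and $Kh/n\lesssim B_n$.

*The range $n<n_0$.* If $s=K$, then $|X_i|\le bK^{1/r'}\lesssim s\le B_n$ directly. Otherwise $s=N/K$ and $n<n_0=K/s\le K$. Take $h=0$. Then

$$\lambda^{-1}E(e^{\lambda Z_1}-1)\le E|V|^{r'}e^{\lambda|V|^{r'}}\lesssim b^{r'}n/K .$$

On $\{|V|\le2b\}$, the last estimate follows from the variance bound and $M\gtrsim K$. On the complement, use Cauchy–Schwarz, (16), and the consequence $P(|V|>tb)\le2(n/K)^2(C/t)^t$ of (15) for $t\ge2$. The last term of (17) is therefore $\lesssim K^{1/r}(ns)^{1/r'}=nB_n$. This proves (14).

The $n$th largest $|X_i|$ is at most $S_n/n$. If $q>1$, then $q<r$ gives $\sum_nB_n^q\lesssim n_0s^q=M_0$. So (13) is at most

$$\int_0^1\big(Ct^{-q/r}\log^q(e/t)-\tau^q\big)_+dt+CM_0/M .$$

If $q=1$, treat the $\lceil KL\rceil$ largest terms together using (14). The same bound holds with its last term replaced by $C(KL/M)^{1/r'}\log(eM/(KL))$.

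In both cases (13) becomes arbitrarily small when we choose $\tau$ large and then $M/M_0$ large. The three events used above hold together with positive probability. This completes the proof of Theorem 1. ∎

### G. Proof of Corollary 1

Let $x$ and $v$ be unit $\lfloor K/2\rfloor$-sparse vectors with $\Phi x\ne0$. For small $t>0$, the data $y=\Phi x$ and $e=t\|\Phi v\|_q$ are compatible with both $x$ and $x+tv$. By (3) and the triangle inequality,

$$t\le C_0t\|\Phi v\|_q\Big(\frac1{\|\Phi x\|_q}+\frac{\|x+tv\|_2}{\|\Phi(x+tv)\|_q}\Big).$$

Dividing by $t$ and letting $t\to0$ gives $\|\Phi x\|_q\le2C_0\|\Phi v\|_q$. So $\Phi$ satisfies $\mathrm{RIP}_{q,2}$ of order $\lfloor K/2\rfloor$ with a constant $\delta<1$ depending only on $C_0$. Theorem 1(a) gives the lower bound.

Conversely, Theorem 1(a) provides a matrix with $O(K^{q/2}L)$ rows that satisfies (4) at order $\min\{2K,N\}$ with $D=C_0/2$. Let the decoder return any feasible $K$-sparse vector. Then $\|\hat x-x\|_2\le2e$ and $\|\Phi x\|_q\le D\|x\|_2$, which gives (3). ∎
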